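# Control Bounds That Guarantee Normality in Nonmonotone Semilinear Elliptic Optimal Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which control bounds rule out abnormal local solutions of a tracking problem for the equation $-\operatorname{div}(k\nabla u)+d(u)=q$. The control acts on the whole domain and has finite bounds $q_a<0<q_b$. The nonlinearity is an autonomous, nowhere affine $C^1$ function with $d(0)=0$, $d\le q_a$ near $-\infty$, and $d\ge q_b$ near $+\infty$. We give an explicit condition on $d,q_a,q_b$ under which all local solutions are normal and the admissible set is contractible. This holds for every bounded Lipschitz domain in two or three dimensions, every smooth positive $k$, and every target. If the condition fails and the bounds are not critical values of $d$, then every such domain carries a coefficient $k$ for which the admissible set is disconnected and every target has an abnormal local solution. For $d(t)=\mu(t^3-t)$ and $|q|\le\rho$, the threshold is $\rho=0.48369\ldots\mu$. Sharpness refers to the class of all smooth coefficients; for the Laplacian we prove sufficiency.

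## 1. Introduction

In this paper, we determine when the control bounds alone guarantee a normal optimality system for a nonmonotone semilinear elliptic control problem. The problem is to minimize

$$J(q,u)=\frac12\|u-u_d\|_{L^2(\Omega)}^2+\frac\alpha2\|q\|_{L^2(\Omega)}^2 \tag{1.1}$$

subject to

$$-\operatorname{div}(k\nabla u)+d(u)=q\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega, \tag{1.2}$$

and

$$q_a\le q\le q_b\quad\text{almost everywhere in }\Omega. \tag{1.3}$$

If $d$ is not monotone, one control may have many states, and a local solution may have no adjoint state.

Problems of this kind go back to Lions [9]. Bonnans and Casas [1, Theorem 5] and Casas, Kavian, and Puel [4, Corollary 5.5] obtain normality under hypotheses that allow free, or two-sided, variations of the control on an open set. Fursikov [6, Chapter 2, Section 7.1] treats unconstrained controls, and one-sided constraints under a structural condition on the nonlinearity.

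The closest work is that of Vexler [11]. For $k\equiv1$, and allowing $x$-dependent nonlinearities and measurable control regions, he proves normality and no-gap second-order conditions at local solutions whose inactive set has positive measure. He also gives an example in which the optimal control is bang-bang and normality fails. When both bounds are finite, his hypothesis concerns the unknown solution. We therefore ask for which $d,q_a,q_b$ it holds automatically. We know of no earlier answer to this question.

The answer is tied to the topology of the admissible set. Paths of controlled steady states are a basic tool in the controllability results of Coron and Trélat [5] and of Ruiz-Balet and Zuazua [10]. Those works concern boundary controls and do not relate connectedness to the existence of multipliers.

We consider autonomous nonlinearities and finite bounds satisfying Assumption 2.1, which covers all polynomials of odd degree at least three with positive leading coefficient and $d(0)=0$. Our results are the following.

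- We introduce a condition (C) on $d,q_a,q_b$ that involves only functions of one variable; see Definition 2.4. Under (C), every local solution is normal and has an inactive set of positive measure, for all $\Omega,k,u_d,\alpha$; see Theorem 3.3.
- Under (C), the admissible set is contractible; see Theorem 4.1.
- If (C) fails and the bounds are not critical values of $d$, both conclusions fail on every domain for a suitable smooth $k$; see Theorem 5.1. For such bounds, normality for all coefficients is thus equivalent to connectedness for all coefficients.
- For $d(t)=\mu(t^3-t)$ and $|q|\le\rho$, these properties hold for all coefficients exactly when $\rho\ge0.48369\ldots\mu$; see Theorem 6.1. It is not enough that $\rho$ exceeds the local maximum $0.38490\ldots\mu$ of $d$.

We do not claim that (C) is necessary for a single fixed coefficient such as $k\equiv1$. For controls acting on a subset of $\Omega$, we prove only a sufficient condition; see Proposition 6.3.

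For sufficiency, we test the positive and negative parts of an abnormal multiplier with a concave and a convex function of the state. This extends to sign-changing multipliers the classical use of the monotonicity of $f(t)/t$, as in Brezis and Oswald [2]. For necessity, we build a finite network that nearly attains equality in this argument and realize it by a coefficient of high contrast. Reductions of such diffusion problems to finite systems are known from the theory of attractors; see Carvalho and Pereira [3].

## 2. Problem Setting and Auxiliary Results

Let $\Omega\subset\mathbb R^N$, $N\in\{2,3\}$, be a bounded connected Lipschitz domain, let $u_d\in L^2(\Omega)$, and let $\alpha>0$. A *coefficient* is a function $k\in C^\infty(\overline\Omega)$ with $\min k>0$. We write $L_k=-\operatorname{div}(k\nabla\,\cdot)$, and $(\cdot,\cdot)$ is the scalar product of $L^2(\Omega)$.

The following assumption is always in force.

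**Assumption 2.1.** We have $d\in C^1(\mathbb R)$, $d(0)=0$, and $-\infty<q_a<0<q_b<\infty$. The numbers
$$u_a:=\inf\{t:d(t)>q_a\},\qquad u_b:=\sup\{t:d(t)<q_b\}$$
are finite, and $d$ is not affine on any nondegenerate subinterval of $[u_a,u_b]$.

Thus $u_a<0<u_b$, $d(u_a)=q_a$, $d(u_b)=q_b$, and $d'(u_a),d'(u_b)\ge0$. The next assumption is used only for necessity.

**Assumption 2.2.** If $t\in(u_a,u_b)$ and $d(t)\in\{q_a,q_b\}$, then $d'(t)\ne0$.

Let $Q_{\rm ad}\subset L^2(\Omega)$ be defined by (1.3). Let $W_{\rm ad}(k)$ be the set of pairs $(q,u)\in Q_{\rm ad}\times H_0^1(\Omega)$ that solve (1.2) weakly. It carries the topology of $L^2(\Omega)\times L^2(\Omega)$, and local solutions refer to this topology. The inactive set of $q$ is $I(q):=\{q_a<q<q_b\}$.

Testing (1.2) with $(u-u_b)^+$ and $(u_a-u)^+$ gives
$$u_a\le u\le u_b\qquad\text{for all }(q,u)\in W_{\rm ad}(k). \tag{2.1}$$
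We may therefore modify $d$ outside $[u_a,u_b]$, keeping $u_a$ and $u_b$ fixed, without changing $W_{\rm ad}(k)$. We do so in such a way that $d'$ is bounded and $d(t)\to\pm\infty$ as $t\to\pm\infty$.

The space $X_k:=\{v\in H_0^1(\Omega):L_kv\in L^2(\Omega)\}$, with norm $\|L_kv\|_{L^2(\Omega)}$, embeds continuously into a Hölder space on $\overline\Omega$ [7, Theorems 8.16 and 8.29]. Its elements vanish on $\partial\Omega$. Consequently, $W_{\rm ad}(k)$ is sequentially compact for weak convergence of the controls and uniform convergence of the states. It contains $(0,0)$, so global solutions exist. By interior regularity, admissible states belong to $C^1(\Omega)$.

For an admissible state $u$, the operator $A:=L_k+d'(u)$ with domain $X_k$ is self-adjoint in $L^2(\Omega)$ and has compact resolvent. Its kernel $K$ is finite-dimensional, and its range is $K^\perp$.

We call $(\bar q,\bar u)\in W_{\rm ad}(k)$ *normal* if there is $\bar z\in H_0^1(\Omega)$ with
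$$L_k\bar z+d'(\bar u)\bar z=\bar u-u_d,\qquad \bar q=\operatorname{proj}_{[q_a,q_b]}(-\bar z/\alpha). \tag{2.2}$$

**Lemma 2.3.** *Let $(q,u)\in W_{\rm ad}(k)$.*

*(a) If $\psi\in K$ vanishes on a set of positive measure, then $\psi=0$.*

*(b) If $(q,u)$ is normal, then $|I(q)|>0$, and the adjoint state in (2.2) is unique.*

*Proof.* The function $\sqrt k\,\psi$ solves $-\Delta w+cw=0$ with $c\in L^\infty(\Omega)$. On a connected open set, a solution of such an equation that vanishes on a set of positive measure is zero; see [8, Theorem 2.4(a)] and [11, Lemma 5.2]. This proves (a).

An adjoint state belongs to $X_k$ and so tends to zero at $\partial\Omega$. Since $q_a<0<q_b$, the constraints are inactive near $\partial\Omega$. Two adjoint states agree on $I(q)$ and differ by an element of $K$, so they coincide by (a). ∎

We now formulate the condition on the bounds. Set $f:=q_b-d$. The first requirement is
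$$q_a<d(t)<q_b\qquad\text{for }u_a<t<u_b. \tag{C1}$$
If it holds, then $f>0$ on $[u_a,u_b)$, and we define
$$s_b:=\sup\Big(\{u_a\}\cup\Big\{t-\frac{f(t)}{f'(t)}:\ t\in[u_a,u_b],\ f'(t)>0\Big\}\Big).$$
Differentiation shows that, for $s\in[u_a,u_b)$,
$$t\mapsto \frac{f(t)}{t-s}\ \text{ is nonincreasing on }(s,u_b]\quad\Longleftrightarrow\quad s\ge s_b. \tag{2.3}$$

The substitution $(q,u)\mapsto(-q,-u)$ leads to the *reflected data* $\hat d(t)=-d(-t)$, $\hat q_a=-q_b$, $\hat q_b=-q_a$. A hat marks quantities formed with these data. With $s_a:=-\hat s_b$, the second requirement is
$$s_b\le0\le s_a. \tag{C2}$$

Suppose that (C1) and (C2) hold. Set $g(t):=t-s_b$ on $[s_b,u_b]$, and continue $g$ to the left by
$$g'(t)=\max\Big\{1,\ \max_{t\le r\le s_b}\frac{g(r)f'(r)}{f(r)}\Big\},\qquad u_a\le t\le s_b. \tag{2.4}$$
Since $f'/f$ is continuous on $[u_a,s_b]$, Picard iteration gives a unique solution of this Volterra equation. The function $g\in C^1[u_a,u_b]$ is concave, and $g'\ge1$. By (2.3) and (2.4),
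$$G:=g'f-f'g\ge0\qquad\text{on }[u_a,u_b]. \tag{2.5}$$
The function $h(t):=-\hat g(-t)$ is convex and increasing, and $h(s_a)=0$. Define the nonnegative numbers
$$\gamma_b:=-\frac{g(u_a)}{g(u_b)},\qquad \gamma_a:=\hat\gamma_b=-\frac{h(u_b)}{h(u_a)}.$$
The third requirement is
$$\gamma_a\gamma_b\le1. \tag{C3}$$

**Definition 2.4.** The data $d,q_a,q_b$ satisfy *condition* (C) if (C1), (C2), and (C3) hold.

Theorems 3.3, 4.1, and 5.1 below combine to the following characterization.

**Theorem 2.5.** *Let Assumptions 2.1 and 2.2 hold, and fix $\Omega$. The following statements are equivalent.*

1. *Condition (C) holds.*
2. *For all $k,u_d,\alpha$, every local solution has an inactive set of positive measure.*
3. *For all $k,u_d,\alpha$, every local solution is normal.*
4. *For all $k,u_d,\alpha$, at least one global solution is normal.*
5. *The set $W_{\rm ad}(k)$ is connected for every $k$.*
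6. *The set $W_{\rm ad}(k)$ is contractible for every $k$.*

*The first statement implies the others without Assumption 2.2.*

## 3. Normality of local solutions

In this section, we show that (C) implies a constraint qualification at every admissible pair. The main step is to exclude abnormal multipliers.

**Lemma 3.1.** *Let (C) hold, and let $(q,u)\in W_{\rm ad}(k)$. Suppose that $\psi\in K$ and that, almost everywhere, $q=q_b$ on $\{\psi>0\}$ and $q=q_a$ on $\{\psi<0\}$. Then $\psi=0$.*

*Proof.* For $v,w\in H^1(\Omega)$, set
$$\mathfrak a(v,w):=\int_\Omega\big(k\nabla v\cdot\nabla w+d'(u)vw\big)\,dx.$$

*Step 1: Comparison of the two parts of $\psi$.* Let $w\in H^1(\Omega)\cap L^\infty(\Omega)$ be nonnegative. We test $A\psi=0$ with $w\min\{\psi^+/\varepsilon,1\}$, drop the nonnegative term containing $|\nabla\psi|^2$, and let $\varepsilon\downarrow0$. The same applies to $-\psi$. We obtain Kato's inequality in the form
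$$\mathfrak a(\psi^\pm,w)\le0. \tag{3.1}$$

By (C3), there is $\lambda>0$ such that $\lambda h\le g$ at $u_a$ and at $u_b$. Since $g-\lambda h$ is concave, this inequality holds on $[u_a,u_b]$. By (C2), $h(0)\le0\le g(0)$. Hence the Lipschitz function $p:=\max\{\lambda h,\min\{0,g\}\}$ satisfies $\lambda h\le p\le g$ and $p(0)=0$.

It follows that $p(u)\in H_0^1(\Omega)$, and so $\mathfrak a(\psi,p(u))=0$. Applying (3.1) to $g(u)-p(u)$ and $p(u)-\lambda h(u)$, we find
$$\mathfrak a(\psi^+,g(u))\le\mathfrak a(\psi^+,p(u))=\mathfrak a(\psi^-,p(u))\le\lambda\,\mathfrak a(\psi^-,h(u)). \tag{3.2}$$

*Step 2: The left-hand side is positive unless $\psi^+=0$.* Extend $g$ by its tangents and mollify it. This gives smooth concave functions $g_\varepsilon\to g$ in $C^1[u_a,u_b]$. We test the state equation with $g_\varepsilon'(u)\psi^+$ and use $q-d(u)=f(u)$ on $\{\psi>0\}$:
$$\mathfrak a(\psi^+,g_\varepsilon(u))=\int_\Omega\psi^+(g_\varepsilon'f-f'g_\varepsilon)(u)\,dx+\int_\Omega\psi^+k|\nabla u|^2|g_\varepsilon''(u)|\,dx.$$
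Therefore
$$\mathfrak a(\psi^+,g(u))=\int_\Omega\psi^+G(u)\,dx+\lim_{\varepsilon\downarrow0}\int_\Omega\psi^+k|\nabla u|^2|g_\varepsilon''(u)|\,dx. \tag{3.3}$$
Both terms are nonnegative by (2.5). Suppose that both vanish and that the open set $D:=\{\psi>0\}$ is nonempty.

If $\nabla u=0$ throughout $D$, then $f(u)=0$ on $D$. By (C1), $u=u_b$ there, and hence $d'(u)\ge0$ on $D$. This contradicts $\mathfrak a(\psi^+,\psi^+)=0$.

Thus $u$ is a $C^1$ coordinate near some point of $D$. A change of variables in (3.3) gives an open interval $U\subset[u_a,u_b]$ such that $G=0$ on $U$ and $\int_U|g_\varepsilon''|\,dt\to0$. Then $g$ is affine on $U$, and $f/g$ is constant on a subinterval where $g\ne0$. Hence $d$ is affine on that subinterval, contrary to Assumption 2.1.

*Step 3: Conclusion.* Step 2 for the reflected data gives $\mathfrak a(\psi^-,h(u))<0$ unless $\psi^-=0$. Thus (3.2) forces $\psi^+=\psi^-=0$. ∎

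**Lemma 3.2.** *Let (C) hold, and let $(q,u)\in W_{\rm ad}(k)$. Then*
$$AX_k-[0,\infty)\,(Q_{\rm ad}-q)=L^2(\Omega). \tag{3.4}$$
*Moreover, there are $v\in X_k$ and $\delta>0$ with $q_a+\delta\le q+Av\le q_b-\delta$.*

*Proof.* Let $\Pi$ be the orthogonal projection onto $K$. Suppose that $0$ is not interior, relative to $K$, to the convex set $\Pi(Q_{\rm ad}-q)$. Then some nonzero $\psi\in K$ satisfies $(\psi,p-q)\le0$ for all $p\in Q_{\rm ad}$. This is excluded by Lemma 3.1. Hence $0$ is interior, and (3.4) follows from $AX_k=K^\perp$.

For small $\eta>0$, there is also $p\in Q_{\rm ad}$ with $\Pi p=(1+\eta)\Pi q$. We solve $Av=p/(1+\eta)-q$ and use $q_a<0<q_b$. ∎

**Theorem 3.3.** *Let Assumption 2.1 and condition (C) hold. Then, for all $\Omega,k,u_d,\alpha$, every local solution $(\bar q,\bar u)$ is normal, has a unique adjoint state, and satisfies $|I(\bar q)|>0$.*

*Proof.* We use the multiplier rule of Zowe and Kurcyusz [12]. Let $F:X\to Y$ be a $C^1$ map between Banach spaces, let $S\subset X$ be closed and convex, and let $\bar x$ locally minimize a $C^1$ functional $J$ on $S\cap F^{-1}(0)$. If $F'(\bar x)$ maps $[0,\infty)(S-\bar x)$ onto $Y$, then there is $z\in Y^*$ such that $J'(\bar x)-F'(\bar x)^*z$ is nonnegative on $S-\bar x$.

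Take $X=L^2(\Omega)\times X_k$, $Y=L^2(\Omega)$, $S=Q_{\rm ad}\times X_k$, and $F(q,u)=L_ku+d(u)-q$. The surjectivity hypothesis is (3.4). We obtain $\bar z\in L^2(\Omega)$ with
$$(\bar z,Av)=(\bar u-u_d,v)\quad\forall v\in X_k,\qquad(\alpha\bar q+\bar z,p-\bar q)\ge0\quad\forall p\in Q_{\rm ad}.$$
Since $A$ is self-adjoint, $\bar z\in X_k$ and (2.2) holds. The remaining assertions follow from Lemma 2.3. ∎

**Remark 3.4.** For $k\equiv1$ and control on all of $\Omega$, condition (C) verifies [11, Assumption 5.1] at every local solution. If $d$ also satisfies the assumptions of [11, Theorem 7.1], the second-order necessary condition proved there holds at all local solutions.

## 4. Contractibility of the admissible set

In this section, we deform the admissible set to a point by slowly increasing the diffusion.

**Theorem 4.1.** *Let Assumption 2.1 and condition (C) hold. Then $W_{\rm ad}(k)$ is contractible for all $\Omega$ and $k$.*

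*Proof.* Write $L=L_k$, and let $U_\tau$ be the set of admissible states for the coefficient $\tau k$. Since $d$ is Lipschitz continuous, $W_{\rm ad}(k)$ is homeomorphic to $U_1\subset X_k$.

*Step 1: Large diffusion.* Let $\tau\ge1$, and let $u\in U_\tau$ have control $q$. By (C1) and (2.1),
$$Lu+d(u)=\tau^{-1}q+(1-\tau^{-1})d(u)\in Q_{\rm ad},\qquad \|Lu\|_{L^\infty(\Omega)}\le\frac{q_b-q_a}{\tau}.$$
Hence $U_\tau\subset U_1$. We also have $\|u\|_{L^\infty(\Omega)}\le C/\tau$ and $d(0)=0$. So there is $T>1$ such that $\lambda u\in U_1$ for all $u\in U_T$ and $\lambda\in[0,1]$. It remains to deform $U_1$ into $U_T$ within $U_1$.

*Step 2: An inward vector field.* The set $\mathcal U:=\{(\tau,u):1\le\tau\le T,\ u\in U_\tau\}$ is compact in $\mathbb R\times C(\overline\Omega)$. For $w\in X^\infty:=\{w\in X_k:Lw\in L^\infty(\Omega)\}$, set
$$\Theta(\tau,u,w):=\tau Lw+d(u)+d'(u)(w-u).$$
This expression is affine in $w$, and continuous in $(\tau,u)$ with values in $L^\infty(\Omega)$. For each $(\tau,u)\in\mathcal U$, Lemma 3.2 gives $w=u+v\in X^\infty$ for which $\Theta$ stays uniformly away from both bounds inside $(q_a,q_b)$.

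We combine finitely many such $w$ by a Lipschitz partition of unity. This yields a bounded Lipschitz map $Y$ from $\mathbb R\times C(\overline\Omega)$ into a finite-dimensional subspace of $X^\infty$, an open set $\mathcal O\supset\mathcal U$, and $\delta>0$ such that
$$q_a+\delta\le\Theta(\tau,u,Y(\tau,u))\le q_b-\delta\qquad\text{for }(\tau,u)\in\mathcal O.$$

*Step 3: The deformation.* Let $R\ge q_b-q_a$ be a bound for $\|LY\|_{L^\infty(\Omega)}$. Set $\eta:=\delta/R$ and $\tau(t):=1+\eta t$ for $0\le t\le(T-1)/\eta$. For $u_0\in U_1$, solve $\dot u=Y(\tau,u)-u$, $u(0)=u_0$, in $C(\overline\Omega)$. Then
$$u(t)=e^{-t}u_0+\int_0^te^{r-t}\,Y(\tau(r),u(r))\,dr.$$
This formula shows that $\|Lu(t)\|_{L^\infty(\Omega)}\le R$ and that $(t,u_0)\mapsto u(t)$ is continuous in the topology of $X_k$.

The function $q(t):=\tau(t)Lu(t)+d(u(t))$ satisfies
$$\dot q+q=\Theta(\tau,u,Y(\tau,u))+\eta Lu.$$
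As long as $(\tau,u)\in\mathcal O$, the right-hand side belongs to $Q_{\rm ad}$. By convexity, so does $q(t)$, and thus $(\tau,u)\in\mathcal U$. Since $\mathcal U$ is closed and $\mathcal O$ is open, the trajectory never leaves $\mathcal U$. It therefore stays in $U_1$ and ends in $U_T$. ∎

## 5. Necessity of the condition

In this section, we prove the converse of Theorems 3.3 and 4.1.

**Theorem 5.1.** *Let Assumptions 2.1 and 2.2 hold, and suppose that (C) fails. For every $\Omega$, there are a coefficient $k$ and a nonempty proper subset $V\subset W_{\rm ad}(k)$ with the following properties.*

1. *The set $V$ is open and closed in $W_{\rm ad}(k)$.*
2. *Every $(q,u)\in V$ satisfies $|I(q)|=0$ and is therefore not normal.*
3. *For all $u_d$ and $\alpha$, the set $V$ contains a local solution. For a nonempty open set of data $(u_d,\alpha)$, it contains all global solutions.*

The proof rests on three lemmas. The first expresses $\gamma_b$ through finitely many points. The second uses these points to build a finite network in which part of the admissible set disappears. The third realizes networks by coefficients.

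**Lemma 5.2.** *Let (C1) and (C2) hold, and let $0<\gamma<\gamma_b$. There are $m\ge0$ and points $u_a=t_0<\dots<t_m<s<s_b$ such that $d'(t_i)>0$ for $i\ge1$ and*
$$\Gamma:=\frac{s-t_m}{u_b-s}\prod_{i=1}^m\Big(1+(t_i-t_{i-1})\frac{d'(t_i)}{f(t_i)}\Big)>\gamma. \tag{5.1}$$

*Proof.* Since $\gamma_b>0$, we have $s_b>u_a$. The set
$$Z:=\{u_a\}\cup\{t\in[u_a,s_b]:G(t)=0\}$$
is compact, and $\bar t:=\max Z<s_b$ because $G(s_b)=f(s_b)>0$. On $(u_a,s_b)\setminus Z$ we have $gf'/f<g'$, so (2.4) shows that $g'$ is locally constant there. In particular, $g(\bar t)=\bar t-s_b$.

Given $\varepsilon>0$, choose $u_a=t_0<\dots<t_m=\bar t$ in $Z$ such that each interval $(t_{i-1},t_i)$ has length at most $\varepsilon$ or does not meet $Z$. For example, take the first and last points of $Z$ in each interval of a mesh of size $\varepsilon$. The oscillation of $g'$ on each $(t_{i-1},t_i)$ is then at most $\varpi(\varepsilon)$, where $\varpi$ is the modulus of continuity of $g'$.

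For $i\ge1$, the identity $G(t_i)=0$ gives $d'(t_i)/f(t_i)=g'(t_i)/|g(t_i)|>0$. Hence the $i$th factor of the product in (5.1) equals
$$\frac{|g(t_i)|+(t_i-t_{i-1})g'(t_i)}{|g(t_i)|}\ \ge\ \frac{|g(t_{i-1})|}{|g(t_i)|}\Big(1-\frac{(t_i-t_{i-1})\varpi(\varepsilon)}{|g(\bar t)|}\Big).$$
For small $\varepsilon$, the product is thus at least $(1-C\varpi(\varepsilon))|g(u_a)|/|g(\bar t)|$. As $s\uparrow s_b$, the quotient $(s-\bar t)/(u_b-s)$ tends to $|g(\bar t)|/g(u_b)$. The assertion follows. ∎

A *network* is a linear map $\mathsf L:\mathbb R^n\to\mathbb R^n$ of the form
$$(\mathsf Ly)_i=\sum_{0\le j<i}\kappa_{ij}(y_i-y_j),\qquad y_0:=0,\quad\kappa_{ij}\ge0.$$
Its graph has an edge $ij$ whenever $\kappa_{ij}>0$. We allow only three kinds of graph:

- the single edge $10$, with $n=1$;
- the single edge $21$, with $n=2$;
- a cycle through $1,\dots,n$ in which the nodes $1$ and $2$ are not adjacent.

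With $d$ acting componentwise, set
$$\mathsf W(\mathsf L):=\{y\in[u_a,u_b]^n:\ \mathsf Ly+d(y)\in[q_a,q_b]^n\}.$$

**Lemma 5.3.** *Under the hypotheses of Theorem 5.1, there are networks $\mathsf L_0,\mathsf L_1$ with the same graph and a closed set $B\subset\mathbb R^n$ such that, with $\mathsf L_\tau:=(1-\tau)\mathsf L_0+\tau\mathsf L_1$,*

*(a) $\mathsf W(\mathsf L_\tau)\cap\partial B=\emptyset$ for all $\tau\in[0,1]$;*

*(b) $\mathsf W(\mathsf L_1)\cap B=\emptyset$;*

*(c) $\mathsf L_0y^*+d(y^*)\in(q_a,q_b)^n$ for some $y^*\in[u_a,u_b]^n\cap\operatorname{int}B$.*

*Proof. Step 1: Fold nodes.* Let $s\in(u_a,u_b)$ be such that $f(t)/(t-s)$ fails to be nonincreasing on $(s,u_b]$. Then there is $t'\in(s,u_b)$ with
$$\kappa:=\max_{t'\le t\le u_b}\frac{f(t)}{t-s}>\frac{f(t')}{t'-s}.$$
By the definition of $u_b$, we have $\kappa>0$, and the maximum is attained at some $t^*\in(t',u_b)$. For $t\in[t',u_b]$ and $\sigma\in\mathbb R$,
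$$\kappa(t-\sigma)+d(t)\ge q_b+\kappa(s-\sigma), \tag{5.2}$$
with equality at $t=t^*$ and strict inequality at $t=t'$.

A *fold node* for $s$ is a node $r$ with $(\mathsf Ly)_r=\kappa(y_r-\sigma(y))$, where $\sigma(y)$ is a fixed convex combination of $y_0,\dots,y_{r-1}$. Write $\mathsf F(y):=\mathsf Ly+d(y)$. In Steps 2 and 3, we construct a network $\mathsf L$ with a fold node $r$ and, for every small $\varepsilon>0$, a closed set $B$ with the following properties.

- (P1) On $B\cap[u_a,u_b]^n$, we have $y_r\ge t'$ and $\sigma(y)\le s+\varepsilon$.
- (P2) Every $y\in\mathsf W(\mathsf L)\cap B$ lies in $\operatorname{int}B$ and satisfies $\mathsf F_r(y)=q_b$.
- (P3) Some $\bar y\in\mathsf W(\mathsf L)\cap B$ is a limit of points $y\in[u_a,u_b]^n$ with $q_a<\mathsf F_i(y)<q_b$ at all nodes other than fold nodes.

The network of Step 3 has a second fold node, formed with the reflected data. It satisfies the reflected versions of (P1) and (P2).

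*Step 2: Failure of (C1) or (C2).* Suppose that (C1) fails. After a reflection, we may assume that $f$ has a zero in $(u_a,u_b)$. Let $s$ be the smallest one. By Assumption 2.2, $d'(s)>0$, so $f<0$ on $(s,s+\varepsilon]$. Since $f$ takes positive values arbitrarily close to $u_b$, Step 1 applies to $s$.

Let node $1$ have a zero row, let $r=2$ and $\sigma(y)=y_1$, and set $B:=\{y_1\le s+\varepsilon,\ y_2\ge t'\}$. Every $y\in\mathsf W(\mathsf L)\cap B$ has $d(y_1)\le q_b$ and hence $y_1\le s$. Thus (5.2) gives (P2). For (P3), take $\bar y=(s,t^*)$ and decrease the first coordinate slightly.

If (C1) holds and (C2) fails, we may assume $s_b>0$. By (2.3), Step 1 applies to $s=0$. Take $n=r=1$, $\sigma(y)=y_0=0$, $B:=\{y_1\ge t'\}$, and $\bar y=t^*$. Again (P2) follows from (5.2).

*Step 3: Failure of (C3).* Apply Lemma 5.2 to the given and to the reflected data in such a way that $\Gamma\hat\Gamma>1$. By (2.3), Step 1 applies to $s$.

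Let the nodes $1$ and $2$ have zero rows. Starting from $p_0:=1$, add nodes $p_1,\dots,p_m$ with
$$(\mathsf Ly)_{p_i}=\kappa_i(y_{p_i}-y_{p_{i-1}}),\qquad\kappa_i:=\frac{f(t_i)}{t_i-t_{i-1}}>0.$$
Then add a fold node $r$ for $s$ with
$$\sigma(y)=\theta y_{p_m}+(1-\theta)y_2,\qquad\theta:=\frac{u_b-s}{u_b-t_m}\in(0,1).$$
This gives a path from node $1$ to node $2$. The reflected construction gives a second path, from node $2$ to node $1$, and closes the cycle.

Choose $\varepsilon$ so small that $d'>0$ on $[t_i-\varepsilon,t_i+\varepsilon]$ for $i\ge1$, and likewise for the second path. For $\varepsilon'\in(0,\varepsilon)$, define $B$ by
$$y_1\le u_a+\varepsilon',\qquad y_2\ge u_b-\varepsilon',\qquad y_{p_i}\le t_i+\varepsilon\ \ (i\ge1),\qquad y_r\ge t',$$
together with the reflected conditions on the second path. Then (P1) holds.

By the implicit function theorem, the equations
$$T_0(\zeta)=u_a+\zeta,\qquad\kappa_i\big(T_i(\zeta)-T_{i-1}(\zeta)\big)+d(T_i(\zeta))=q_b \tag{5.3}$$
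define $C^1$ functions near $\zeta=0$ with $T_i(0)=t_i$. They satisfy
$$T_m'(0)=\prod_{i=1}^m\frac{\kappa_i}{\kappa_i+d'(t_i)}=\frac{1-\theta}{\theta\,\Gamma}.$$

Let $y\in\mathsf W(\mathsf L)\cap B$, and set $\zeta:=y_1-u_a$ and $\xi:=u_b-y_2$. Both numbers lie in $[0,\varepsilon']$, and for small $\varepsilon'$ we have $|T_i(\zeta)-t_i|<\varepsilon$. If $y_{p_{i-1}}\le T_{i-1}(\zeta)$ and $T_i(\zeta)<y_{p_i}\le t_i+\varepsilon$, then $\mathsf F_{p_i}(y)>q_b$. By induction, therefore, $y_{p_i}\le T_i(\zeta)$ for all $i$.

By (5.2), we also have $\sigma(y)\ge s=\theta t_m+(1-\theta)u_b$. Hence $(1-\theta)\xi\le\theta(T_m(\zeta)-t_m)$. Together with the same argument on the second path, this gives
$$\Gamma\xi\le\zeta+o(\zeta),\qquad\hat\Gamma\zeta\le\xi+o(\xi).$$
Since $\Gamma\hat\Gamma>1$, a sufficiently small $\varepsilon'$ forces $\xi=\zeta=0$. Then $y_{p_i}\le t_i$ and $\sigma(y)=s$. Now (5.2) gives $\mathsf F_r(y)=q_b$ and $y_r>t'$. The second path is treated in the same way, which proves (P2).

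For (P3), take $\bar y_1=u_a$, $\bar y_2=u_b$, $\bar y_{p_i}=t_i$, $\bar y_r=t^*$, and the reflected values on the second path. Move $y_1$ and $y_2$ to nearby points of $(u_a,u_b)$ at which $q_a<d<q_b$. Then solve (5.3) with $q_b$ replaced by a slightly smaller number, and proceed likewise on the second path.

*Step 4: Perturbation of the fold nodes.* Choose $\varepsilon<t'-s$ with $\kappa\varepsilon\le q_b-q_a$. By (P1) and (5.2),
$$(\mathsf Ly)_r>0\quad\text{and}\quad\mathsf F_r(y)\ge q_a\qquad\text{on }B\cap[u_a,u_b]^n. \tag{5.4}$$
If there is a second fold node, we arrange the reflected inequalities there. Define $\mathsf L_0$ and $\mathsf L_1$ by multiplying the rows of the fold nodes by $1-\eta$ and $1+\eta$, respectively.

For small $\eta>0$, (a) follows from (P2) and compactness. By (5.4), a point of $\mathsf W(\mathsf L_1)\cap B$ would belong to $\mathsf W(\mathsf L)$ and satisfy $\mathsf F_r(y)<q_b$. This contradicts (P2) and proves (b). Finally, the fold components of $\mathsf L_0\bar y+d(\bar y)$ lie in $(q_a,q_b)$ for small $\eta$, so (P3) gives (c). ∎

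**Lemma 5.4.** *Let $\mathsf L_0,\mathsf L_1$ be networks with the same graph, and let $R,\beta>0$. There are disjoint boxes $D_1,\dots,D_n\subset\Omega$ and coefficients $k_0,k_1$ with the following property. Set $k_\tau:=(1-\tau)k_0+\tau k_1$, and let $Mv\in\mathbb R^n$ be the vector of the means of $v$ over the $D_i$. If $\tau\in[0,1]$, $u\in H_0^1(\Omega)$, $L_{k_\tau}u+d(u)=q$, and $|u|,|q|\le R$, then*
$$|\mathsf L_\tau Mu+d(Mu)-Mq|_\infty\le\beta. \tag{5.5}$$

*Proof. Step 1: Geometry.* Fix $\delta\in(0,1)$. We choose open axis-parallel boxes $D_i$, called cells, with disjoint closures in $\Omega$ and volumes $m_i=c\delta^i$ for some $c>0$. For each edge $e=ij$, we choose a thin box $P_e=\Sigma_e\times(z_e,z_e+\ell_e)$, called a plate, lying between $D_i$ and $D_j$. Its two horizontal faces are contained in $\partial D_i$ and $\partial D_j$. The closed plates lie in $\Omega$, are pairwise disjoint, meet no other cell, and have total volume at most $\delta m_n$.

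For a cycle, take $D_1$ and $D_2$ to be slabs with a common base, one above the other. Between them, stack the cells and plates of each of the two paths in a vertical column. Choose the cross-section of each column so that it exactly spans the gap. For small $c$, the two columns fit side by side. Then scale the configuration into $\Omega$.

For a single edge, use two stacked cells. In the case of the edge $10$, the additional cell $D_0$ is a vertical box that extends beyond $\overline\Omega$, with no condition on its volume. We extend $u$ by zero.

For $i\ge1$, fix a Lipschitz function $0\le\varphi_i\le1$ with compact support in $\Omega$ that equals $1$ on $D_i$, vanishes on the other cells, and is an affine function of $x_N$ on each plate. Using a cutoff, we arrange that $|\{\varphi_i\ne0\}\setminus D_i|\le2\delta m_n$.

*Step 2: The coefficients.* Let $D$ be the union of the cells, and let $\kappa_{ij}(\tau)$ be the weights of $\mathsf L_\tau$. On the plate of the edge $e=ij$, $j<i$, set $k_\tau^*:=m_i\kappa_{ij}(\tau)\ell_e/|\Sigma_e|$. Elsewhere set $k_\tau^*:=0$. Given $\varepsilon>0$, choose coefficients $k_0,k_1$ such that, for $\tau=0,1$,
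$$k_\tau\ge\frac1\varepsilon\ \text{ on }D\cap\Omega,\qquad\int_{\Omega\setminus D}\frac{(k_\tau-k_\tau^*)^2}{k_\tau}\,dx\le\varepsilon. \tag{5.6}$$
To obtain them, take the value $1/\varepsilon$ on a sufficiently thin neighborhood of $\overline D$, take $k_\tau^*$ plus a small positive constant elsewhere, and mollify. By convexity of $(v,w)\mapsto v^2/w$ for $w>0$, (5.6) holds for all $\tau\in[0,1]$.

*Step 3: The estimate.* Below, $C$ is independent of $\delta,\varepsilon,\tau,u,q$, and $C_\delta$ may also depend on the choices in Step 1. Set $y:=Mu$ and $y_0:=0$. The state equation gives $\int_\Omega k_\tau|\nabla u|^2\,dx\le C$. By (5.6) and Poincaré's inequality,
$$\|u-y_i\|_{H^1(D_i)}\le C_\delta\sqrt\varepsilon$$
on every cell. For $D_0$, we use that $u$ vanishes on an open part of it. By the trace theorem, the mean of $u$ over a plate face in $\partial D_i$ differs from $y_i$ by at most $C_\delta\sqrt\varepsilon$.

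Since $\nabla\varphi_i=0$ on $D$, the Cauchy–Schwarz inequality and (5.6) give
$$\Big|\int_\Omega(k_\tau-k_\tau^*)\nabla u\cdot\nabla\varphi_i\,dx\Big|\le C_\delta\sqrt\varepsilon.$$
Integrating in $x_N$ on the plates, we conclude that
$$\Big|\int_\Omega k_\tau\nabla u\cdot\nabla\varphi_i\,dx-m_i(\mathsf L_\tau y)_i-\sum_{j>i}m_j\kappa_{ji}(\tau)(y_i-y_j)\Big|\le C_\delta\sqrt\varepsilon.$$
The last sum is bounded by $C\delta m_i$. By the state equation, the integral equals $(q-d(u),\varphi_i)$, which differs from $m_i((Mq)_i-d(y_i))$ by at most $C\delta m_n+C_\delta\sqrt\varepsilon$. After division by $m_i$, the left-hand side of (5.5) is at most $C\delta+C_\delta\sqrt\varepsilon$. We choose first $\delta$ and then $\varepsilon$. ∎

*Proof of Theorem 5.1. Step 1: An open and closed part of the admissible set.* Take $\mathsf L_\tau$, $B$, and $y^*$ from Lemma 5.3. Set $q^*:=\mathsf L_0y^*+d(y^*)$ and $\operatorname{sat}:=\operatorname{proj}_{[-1,1]}$. Since $d'$ is bounded and $d(t)\to\pm\infty$ as $t\to\pm\infty$, there is $\Lambda>0$ with
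$$\operatorname{sign}(t)\big(d(y_i^*+t)-d(y_i^*)+\Lambda\operatorname{sat}t\big)\ge\min\{1,|t|\}\qquad\text{for all }t\text{ and }i. \tag{5.7}$$
Set $C_0:=\Lambda+q_b-q_a$. Choose $R\ge\max\{C_0,-u_a,u_b\}$ with $d(R)\ge C_0$ and $d(-R)\le-C_0$. Apply Lemma 5.4 with this $R$ and a small $\beta\in(0,1)$, and define
$$V_\tau:=\{(q,u)\in W_{\rm ad}(k_\tau):Mu\in B\}.$$

Admissible pairs satisfy $Mu\in[u_a,u_b]^n$ and $Mq\in[q_a,q_b]^n$. For small $\beta$, estimate (5.5), Lemma 5.3(a),(b), and compactness therefore give
$$V_1=\emptyset,\qquad Mu\notin\partial B\quad\text{for all }(q,u)\in W_{\rm ad}(k_\tau),\ \tau\in[0,1]. \tag{5.8}$$
In particular, $V_\tau$ is open and closed in $W_{\rm ad}(k_\tau)$.

*Step 2: The set $V_0$ is nonempty.* For $v\in L^2(\Omega)$, set
$$q[v]:=\sum_{i=1}^n\big(q_i^*-\Lambda\operatorname{sat}((Mv)_i-y_i^*)\big)\chi_{D_i},$$
so that $|q[v]|\le C_0$. Let $b>\sup|d'|$. Since $t\mapsto bt-d(t)$ is increasing, the maximum principle shows that
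$$v\mapsto(L_{k_0}+b)^{-1}\big(q[v]+bv-d(v)\big)$$
maps $\{v\in L^2(\Omega):|v|\le R\}$ into itself. This map is continuous and compact. Schauder's theorem gives $u\in H_0^1(\Omega)$ with $|u|\le R$ and $L_{k_0}u+d(u)=q[u]$.

By (5.5), the vector $e:=Mu-y^*$ satisfies
$$|\mathsf L_0e+d(y^*+e)-d(y^*)+\Lambda\operatorname{sat}e|_\infty\le\beta.$$
At an index where $|e_i|$ is largest, $e_i(\mathsf L_0e)_i\ge0$. Hence (5.7) gives $|e|_\infty\le\beta$. For small $\beta$, Lemma 5.3(c) now implies $q[u]\in Q_{\rm ad}$ and $Mu\in B$.

*Step 3: The last nonempty set is bang-bang.* Admissible states for the coefficients $k_\tau$ are uniformly bounded in $H_0^1(\Omega)$. Passing to weak limits shows that $\{\tau\in[0,1]:V_\tau\ne\emptyset\}$ is closed. Let $\tau_*<1$ be its maximum, and set $k:=k_{\tau_*}$ and $V:=V_{\tau_*}$.

Suppose that $(q,u)\in V$ and $|I(q)|>0$. Then $q$ keeps a positive distance from both bounds on a set $E$ of positive measure. Following [11, Section 7], we compensate for the kernel $K$ by controls supported in $E$. Consider the $C^1$ map
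$$\Phi(\tau,v,\psi):=L_{k_\tau}(u+v)+d(u+v)-q-\chi_E\psi$$
from $\mathbb R\times(H_0^1(\Omega)\cap K^\perp)\times K$ to $H^{-1}(\Omega)$. Its derivative with respect to $(v,\psi)$ at $(\tau_*,0,0)$ is $(v,\psi)\mapsto Av-\chi_E\psi$.

This derivative is an isomorphism. Indeed, $A$ maps $H_0^1(\Omega)\cap K^\perp$ bijectively onto the annihilator of $K$, and $\int_E\psi^2\,dx$ is positive definite on $K$ by Lemma 2.3(a). The implicit function theorem gives zeros $(\tau,v_\tau,\psi_\tau)$ of $\Phi$ with $(v_\tau,\psi_\tau)\to0$ as $\tau\to\tau_*$.

Since $K\subset L^\infty(\Omega)$ is finite-dimensional and $Mu\in\operatorname{int}B$, the pair $(q+\chi_E\psi_\tau,u+v_\tau)$ belongs to $V_\tau$ for $\tau$ slightly larger than $\tau_*$. This contradicts the choice of $\tau_*$. Thus $|I(q)|=0$ on $V$, and Lemma 2.3(b) excludes normality. In particular, $(0,0)\notin V$, so $V$ is a proper subset.

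*Step 4: Local and global solutions.* By (5.8), both $V$ and $V':=W_{\rm ad}(k)\setminus V$ are sequentially compact for weak convergence of the controls and uniform convergence of the states. Hence $J$ attains its minimum on $V$. Since $V$ is relatively open, the minimizer is a local solution.

Let $\tilde u$ be the state of a pair in $V$. Its $L^2$ distance $\ell$ from the states of $V'$ is positive. If $\|u_d-\tilde u\|_{L^2(\Omega)}<\ell/4$, then $J\ge9\ell^2/32$ on $V'$, while $\min_VJ\le\ell^2/32+C\alpha$. For small $\alpha$, all global solutions therefore lie in $V$. ∎

## 6. Polynomial nonlinearities

In this section, we evaluate the condition for the Allen–Cahn nonlinearity and then turn to general polynomials. Let $\upsilon=1.40767\ldots$ be the unique root in $(1,\infty)$ of
$$27\upsilon^2(\upsilon-1)^2=12\upsilon-8, \tag{6.1}$$
and set $\rho_*:=\sqrt\upsilon\,(\upsilon-1)=0.48369\ldots$.

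**Theorem 6.1.** *Let $d(t)=\mu(t^3-t)$ with $\mu>0$, and let $q_b=-q_a=\rho>0$. On every domain $\Omega$, each of the six statements of Theorem 2.5 holds if and only if $\rho\ge\rho_*\mu$.*

*Proof.* Dividing $k,d,q$ by $\mu$ and multiplying $\alpha$ by $\mu^2$, we may assume $\mu=1$. Then $u_a=-u_b$, where $u_b>1$ and $u_b^3-u_b=\rho$. Moreover, $f(t)=\rho+t-t^3$, and the data coincide with their reflection. Set $\rho_0:=2/(3\sqrt3)$. Condition (C1) holds exactly when $\rho>\rho_0$, and Assumption 2.2 holds unless $\rho=\rho_0$. For $\rho<\rho_0$, Theorem 5.1 applies.

*Step 1: The case $\rho>\rho_0$.* We have
$$f(t)-f'(t)(t+\rho)=t^2(2t+3\rho).$$
This is nonnegative for $t\ge\bar t:=-3\rho/2$ and vanishes at $t=0$. Since $f'>0$ exactly when $|t|<1/\sqrt3$, and $\bar t<-1/\sqrt3$, we obtain $s_b=\max\{-u_b,-\rho\}$. Thus (C2) holds.

If $\bar t\le u_a$, equivalently $u_b^2\ge5/3$, then $g(t)=t-s_b$ on all of $[u_a,u_b]$, and $\gamma_b<1$. Otherwise, substitution in (2.4) shows that
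$$g(t)=\begin{cases}f(t)/f'(\bar t),&u_a\le t\le\bar t,\\ t+\rho,&\bar t\le t\le u_b.\end{cases}$$
Here we use that $f'(t)/f'(\bar t)$ decreases to $1$ on $[u_a,\bar t]$. Since $f(u_a)=2\rho$ and $u_b+\rho=u_b^3$,
$$\gamma_a=\gamma_b=\frac{8\rho}{(27\rho^2-4)\,u_b^3}.$$
This expression decreases strictly in $\rho$, from $+\infty$ at $\rho_0$ to $1/5$ at $u_b^2=5/3$. It equals $1$ exactly when $u_b^2$ solves (6.1). Hence (C) holds if and only if $\rho\ge\rho_*$, and Theorem 2.5 applies.

*Step 2: The case $\rho=\rho_0$.* Now $f(t)=(t+1/\sqrt3)^2(u_b-t)$. Fix $s\in(-1/\sqrt3,-\rho_0)$. The quotient $f(t)/(t-s)$ has positive derivative at $t=0$, so there is a fold node for $s$.

In (5.1), take $m=1$ and let $t_1\uparrow-1/\sqrt3$. Then $f(t_1)>0$, $d'(t_1)>0$, and $\Gamma\to\infty$. Steps 3 and 4 in the proof of Lemma 5.3 need only a fold node, these sign conditions, and $\Gamma\hat\Gamma>1$. So the conclusion of that lemma holds, and with it the conclusion of Theorem 5.1. ∎

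**Remark 6.2.** Let $d$ be a polynomial of odd degree at least three with positive leading coefficient and $d(0)=0$, and let $q_b=-q_a=\rho$. Then (C) holds for all large $\rho$. Indeed, the set $\{d'\le0\}$ is compact, which gives (C1). On the set $\{d'<0\}$ we have $t-f(t)/f'(t)\le C-c\rho$ with $c>0$, whereas $|u_a|,u_b=O(\rho^{1/3})$. Thus $s_b=u_a$ for large $\rho$. Likewise $s_a=u_b$, and so $\gamma_a=\gamma_b=0$.

Finally, suppose that the control acts only on a measurable set $\omega\subset\Omega$, as in [11]. The right-hand side of (1.2) is then $q\chi_\omega$, and the control cost, the constraints, and the projection formula are restricted to $\omega$.

**Proposition 6.3.** *Let $d$ be as in Remark 6.2, with $d'\ge-b$ for some $b\ge0$, and let $k\equiv1$. Suppose that $\|\nabla v\|_{L^2(\Omega)}^2>b\|v\|_{L^2(\Omega)}^2$ for every nonzero $v\in H_0^1(\Omega)$ that vanishes almost everywhere on $\omega$. Then there is $\rho_1=\rho_1(d,\Omega,\omega)$ such that, for $q_b=-q_a=\rho\ge\rho_1$, every local solution is normal for all $u_d$ and $\alpha$.*

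*Proof.* As in Lemma 3.2 and Theorem 3.3, it suffices to exclude $\psi\in K$ with $\|\psi\|_{L^2(\Omega)}=1$ and $q\psi=\rho|\psi|$ on $\omega$. Such a function satisfies $\|\nabla\psi\|_{L^2(\Omega)}^2\le b$. By compactness and the hypothesis on $\omega$, we have $\int_\omega|\psi|\,dx\ge c>0$ with $c$ independent of $\rho$.

Testing the state equation with $\psi$ and the equation $A\psi=0$ with $u$ gives
$$\rho\int_\omega|\psi|\,dx=\int_\Omega\big(d(u)-u\,d'(u)\big)\psi\,dx.$$
We have $|d(t)-td'(t)|\le C(1+|t|)(1+b+d'(t))$. Inequality (3.1), whose proof uses only $A\psi=0$, gives $\int_\Omega d'(u)|\psi|\,dx\le0$ for $w=1$. Together with (2.1), this yields $c\rho\le C(1+\rho^{1/3})$, which fails for large $\rho$. ∎
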